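# Optimal Yule-Walker Estimation for Spatio-Temporal Models with Many Weakly Identified Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatio-temporal autoregression of Dou, Parrella and Yao, in which each of $p$ locations has its own coefficients and the error covariance is unstructured. With $n$ periods, their generalized Yule-Walker estimator is asymptotically normal for $p=o(\sqrt n)$ and consistent for $p=o(n)$. We show that the attainable accuracy at a well identified location is governed by the number $q\le p$ of other locations that are weakly identified. For $p$ of any polynomial order in $n$, a polynomial-time estimator has error of order $n^{-1/2}+(q/n^3)^{1/2}$. It gives valid confidence intervals when $q=o(n^3)$, and can be tuned to attain the variance of the optimal instruments when $q=o(n^2)$. No sparsity is assumed. A minimax lower bound shows that the exponents 2 and 3 are sharp.

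## 1 Introduction

Spatial dynamic panel data models explain each series by its own past and by the present and past of its neighbours (Yu et al., 2008). Dou et al. (2016) let the coefficients vary with the location and leave the error covariance unspecified. They estimate the three coefficients of a location by least squares on $p$ Yule-Walker equations. Under weak cross-sectional dependence they prove asymptotic normality for $p=o(\sqrt n)$ and consistency for $p=o(n)$. Their second estimator allows larger $p$, but presumes that $o(\sqrt n)$ selected equations suffice for identification. This leaves open how large a system can be handled at all.

Later work uses additional structure. Gao et al. (2019) obtain the same two growth conditions for banded coefficient matrices. Reuvers and Wijler (2024) allow polynomial growth when the error covariance is banded as well. Aquaro et al. (2021) use a likelihood with diagonal error covariance. Chen et al. (2025) use exogenous covariates that supply relevant instruments at every location.

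The problem can also be viewed as one with $p$ instruments. For an unrestricted first stage, consistency requires the concentration parameter to dominate the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Here that rule would read $p=o(n^2)$. The usual ways around it are a sparse first stage (Belloni et al., 2012) or a decaying spectrum (Carrasco, 2012). Neither need hold when the weight matrix is dense.

We determine the critical exponents under operator norm conditions. Suppose that the location of interest is well identified and that at most $q$ others are not. Then its coefficients can be estimated with error
$$
n^{-1/2}+q^{1/2}n^{-3/2},
$$
and no estimator improves on these exponents under the same conditions. Taking $q=p$, which assumes nothing about identification elsewhere, extends the root-$n$ range to $p=O(n^2)$ and the range of consistency to $p=o(n^3)$. Conversely, when $q$ is a power of $n$ above the third, a strongly identified location in a stable Gaussian system may be impossible to estimate.

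Using structural restrictions to build instruments is an old response to undersized samples; see the fix-point method of Wold (1965) and Brundy and Jorgenson (1971). Our contribution is to use the restrictions of equations whose coefficients cannot themselves be estimated, and to quantify their value: $q$ such equations cost as much as about $q/n$ unrestricted instruments.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 Model and Estimation Method

### 2.1 Models

We observe $y_0,\dots,y_n\in\mathbb R^p$ from
$$
y_t=D(\lambda_0)Wy_t+D(\lambda_1)y_{t-1}+D(\lambda_2)Wy_{t-1}+\varepsilon_t, \tag{1}
$$
where $D(\lambda_k)=\mathrm{diag}(\lambda_{k1},\dots,\lambda_{kp})$. The weight matrix $W$ is known and has rows $w_j^\top$. Put
$$
S=I-D(\lambda_0)W,\qquad B=D(\lambda_1)+D(\lambda_2)W,\qquad A=S^{-1}B,
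$$
so that $y_t=Ay_{t-1}+S^{-1}\varepsilon_t$. Write $\theta_j=(\lambda_{0j},\lambda_{1j},\lambda_{2j})^\top$. Our aim is inference on $\theta_i$ for a given location $i$.

Below, $e_j$ is the $j$-th coordinate vector and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $s_{\min}$ denote the operator norm, the Frobenius norm and the smallest singular value.

### 2.2 Projected Yule-Walker equations

Let $\Sigma_k=\mathrm{Cov}(y_{t+k},y_t)$, so $\Sigma_1=A\Sigma_0$. The Yule-Walker equations of location $j$ are $Y_j=X_j\theta_j$, where
$$
Y_j=\Sigma_1^\top e_j,\qquad X_j=(\Sigma_1^\top w_j,\ \Sigma_0e_j,\ \Sigma_0w_j)=\Sigma_0\Pi_j,\qquad \Pi_j=(A^\top w_j,\ e_j,\ w_j). \tag{2}
$$
The optimal instruments are $\Pi_j^\top y_{t-1}$. They depend on the unknown matrix $A$.

Let $F$ be any guess of $A$, and let $P_j=P_j(F)$ be the orthogonal projection onto the span of $e_j,w_j,F^\top e_j,F^\top w_j$. The $j$-th row of $S(A-F)=B-SF$ is the transpose of
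$$
\rho_j=\lambda_{1j}e_j+\lambda_{2j}w_j-F^\top e_j+\lambda_{0j}F^\top w_j .
$$
Thus $P_j\rho_j=\rho_j$, whether or not $\theta_j$ is identified. Define the seminorm
$$
\|G\|_{(j)}^2=|P_jG^\top e_j|^2+|P_jG^\top w_j|^2 .
$$
For the Yule-Walker residual $G=(A-F)\Sigma_0$ we have $\Sigma_0\rho_j=G^\top(e_j-\lambda_{0j}w_j)$. Hence
$$
s_{\min}(\Sigma_0)|\rho_j|^2\le \rho_j^\top P_j\Sigma_0\rho_j\le(1+\lambda_{0j}^2)^{1/2}\,|\rho_j|\,\|G\|_{(j)} . \tag{3}
$$

So eight scalar moments per location control the whole error of $F$. We use them to improve $F$ until each unresolved location leaves an error of about $n^{-1/2}$, lying in four known directions. These directions then determine a weight matrix for the equations (2), with trace of order $1+q/n$.

### 2.3 A weighted estimator for large $p$

The estimator uses an integer $a\ge1$ with $p\le n^a$, the constants $M,\kappa$ of Section 3, and two integers $m,T$. Set
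$$
\gamma=\frac1{2M},\qquad \tau=\frac{\kappa}{2M^2},\qquad K=\lceil\log^2n\rceil .
$$
The sample is read in successive blocks, with $K$ time points skipped before each block. On the current block $\mathcal I$ put
$$
\hat\Sigma_1=|\mathcal I|^{-1}\sum_{t\in\mathcal I}y_ty_{t-1}^\top,\qquad \hat\Sigma_0=|\mathcal I|^{-1}\sum_{t\in\mathcal I}y_{t-1}y_{t-1}^\top,\qquad \hat G=\hat\Sigma_1-F\hat\Sigma_0 .
$$
Define $\hat X_j,\hat Y_j$ by substituting $\hat\Sigma_0,\hat\Sigma_1$ in (2). The matrices $\hat G$ and $P_j$ always refer to the current $F$. Start from $F=0$ and run $2a+1$ rounds of Steps 1 and 2. Then carry out Steps 3 to 5 once.

**Step 1.** On a block of length $m$, let $J=\{j:s_{\min}(P_j\hat X_j)<\tau\}$ be the set of unresolved locations. For $j\notin J$, let $\tilde\theta_j$ minimize $|P_j(\hat Y_j-\hat X_j\theta)|$. Reset $F$ to the solution of least Frobenius norm of
$$
F^\top(e_j-\tilde\lambda_{0j}w_j)=\tilde\lambda_{1j}e_j+\tilde\lambda_{2j}w_j,\qquad j\notin J. \tag{4}
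$$
Let $U$ project onto the orthogonal complement of $\{e_j-\tilde\lambda_{0j}w_j:j\notin J\}$.

**Step 2.** For $k=1,\dots,K$, take a block of length $m_k=\lceil m/(K+1-k)^2\rceil$ and update
$$
F\leftarrow F+\gamma\,U\,\mathcal T(\hat G),\qquad \mathcal T(G)=\sum_{j\in J}(e_je_j^\top+w_jw_j^\top)GP_j .
$$

**Step 3.** Put $\omega_j=1+|F^\top e_j|^2+|F^\top w_j|^2$. On a block of length $m$, compute $r_j^2=\|\hat G\|_{(j)}^2+\omega_j/m$ and
$$
\Lambda=p^{-1}I+P_i+(I-P_i)\Big(\sum_{j\in J}r_j^2P_j\Big)(I-P_i),\qquad N=\Lambda(I+\Lambda)^{-1}.
$$

**Step 4.** Start from the $p\times3$ matrix $Z=0$. On each of $T$ blocks of length $m$, update $Z\leftarrow Z+\gamma N(\hat X_i-\hat\Sigma_0Z)$.

**Step 5.** The remaining $n'$ time points form the last block. On it, set
$$
\hat\theta_i=(Z^\top\hat X_i)^{-1}Z^\top\hat Y_i,\qquad
\hat V_i=\frac{\hat\sigma_i^2}{n'}(Z^\top\hat X_i)^{-1}Z^\top\hat\Sigma_0Z(\hat X_i^\top Z)^{-1}, \tag{5}
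$$
where $\hat\sigma_i^2$ is the mean squared residual of the $i$-th equation of (1).

If a step is undefined, the output is arbitrary. The proofs show that this has probability tending to zero. The procedure uses only linear algebra and runs in polynomial time. With $T=1$, (5) is a generalized Yule-Walker estimator with weight matrix $N$, split across two samples as in Angrist and Krueger (1995). Step 4 is a Landweber iteration, a device used for instruments by Carrasco (2012).

## 3 Theoretical properties

Fix $M\ge1$ and $\kappa>0$. The model, the location $i$ and the integers $p,q$ may all depend on $n$. We impose the following conditions.

- **C1.** $W$ has zero diagonal and $\|W\|\le1$. Moreover $|\lambda_{kj}|\le M$, $\|S^{-1}\|\le M$, and $\|A^h\|\le Me^{-h/M}$ for $h\ge0$.
- **C2.** The vectors $\varepsilon_t$ are i.i.d. with mean zero, and $\mathrm E\exp\{(u^\top\varepsilon_t)^2/M\}\le2$ for every unit vector $u$. The process $y_t$ is the stationary solution of (1). The eigenvalues of $\mathrm{Var}(\varepsilon_t)$ and of $\Sigma_0$ lie in $[1/M,M]$.
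- **C3.** $s_{\min}(X_i)\ge\kappa$, and $s_{\min}(X_j)<\kappa$ for at most $q$ indices $j$.

**Remark 1.** Condition C1 requires neither sparsity, nor bounded absolute row sums, nor $\|D(\lambda_0)W\|<1$. The bound on $\Sigma_0$ plays the role of condition A2(c) of Dou et al. (2016). Condition C2 is stricter than their mixing and moment conditions, but the components of $\varepsilon_t$ may be dependent in an unknown way. With $q=p$, C3 is a uniform version of their rank condition A3. The $q$ exceptional locations are unknown and may be completely unidentified.

### 3.1 Asymptotics with diverging $p$

**Theorem 1.** *Let C1–C3 hold, with $p\le n^a$ for a fixed integer $a\ge1$ and $q=o(n^3)$. Take $T=1$ and $m=\lfloor n/(20a)\rfloor$. Then, as $n\to\infty$:*

*(i)* $\;|\hat\theta_i-\theta_i|=O_p\big(n^{-1/2}+q^{1/2}n^{-3/2}\big)$.

*(ii) For every nonzero $\alpha\in\mathbb R^3$,*
$$
\frac{\alpha^\top(\hat\theta_i-\theta_i)}{(\alpha^\top\hat V_i\alpha)^{1/2}}\xrightarrow{d}N(0,1).
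$$

This estimator does not use $q$. The theorem holds along every sequence of models satisfying the conditions, so the resulting confidence intervals are uniformly valid.

**Theorem 2.** *Let C1–C3 hold, with $p\le n^a$ for a fixed integer $a\ge1$ and $q=o(n^2)$. Choose $m\ge n^{3/4}$ and $T\to\infty$ such that $Tm=o(n)$ and $T^2q=o(m^2)$. Then, with $\sigma_i^2=\mathrm{Var}(\varepsilon_{i,t})$,*
$$
\sqrt n\,\sigma_i^{-1}(X_i^\top\Sigma_0^{-1}X_i)^{1/2}(\hat\theta_i-\theta_i)\xrightarrow{d}N(0,I_3).
$$

One admissible choice is $m=\lceil nx^{-1/4}\rceil$ and $T=\lceil x^{1/8}\rceil$, with $x=n^2/(q+n)$. The covariance $\sigma_i^2(X_i^\top\Sigma_0^{-1}X_i)^{-1}$ is that obtained when the optimal instruments are known. Under C2 the covariance in Dou et al. (2016) is $\sigma_i^2(X_i^\top X_i)^{-1}X_i^\top\Sigma_0X_i(X_i^\top X_i)^{-1}$, which is at least as large by the Gauss-Markov theorem.

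### 3.2 Lower bounds

Let $\mathcal P(W,q,M,\kappa)$ be the set of Gaussian models (1) with weight matrix $W$ that satisfy C1–C3.

**Theorem 3.** *Let $M\ge12$ and $0<\epsilon<1/2$. There are $\kappa_0,c_0,n_0>0$, depending only on $\epsilon$, such that the following hold for $\kappa\le\kappa_0$, $n\ge n_0$ and $4\le q\le p$.*

*(i) There is a $p\times p$ matrix $W$ for which every estimator $\hat\lambda$ satisfies*
$$
\sup_{\mathcal P(W,q,M,\kappa)}\mathrm P\Big[\,|\hat\lambda-\lambda_{0i}|\ge c_0\min\Big\{1,\ \frac1{\sqrt n}+\frac{(q/n)^{1/2-\epsilon}}{n}\Big\}\Big]\ge\frac13 .
$$

*(ii) The same holds for some $W$ with nonnegative entries if $1/2-\epsilon$ is replaced by $1/6$.*

The next statement is immediate from Theorems 1 and 3(i).

**Corollary 1.** *Let $M\ge12$ and $q=\lfloor n^x\rfloor\le p\le n^a$ with $x>0$, and consider the worst case over $W$.*

*(i) If $x\le2$, the rate $n^{-1/2}$ is attainable for every $\kappa$, and is optimal for all small $\kappa$.*

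*(ii) If $2<x<3$, the rate $n^{-(3-x)/2}$ is attainable for every $\kappa$. Each faster polynomial rate is unattainable for all sufficiently small fixed $\kappa$.*

*(iii) If $x>3$ and $\kappa$ is a sufficiently small constant, no estimator is uniformly consistent.*

**Remark 2.** For $q=p$, the models used to prove Theorem 3 can be taken to be 1-dependent Gaussian processes, which satisfy A1–A3 of Dou et al. (2016) uniformly. Hence their Theorem 3, which leaves $p$ unrestricted, cannot hold uniformly for any estimator without a further assumption such as their A4.

## 4 Final remark

For $p$ of polynomial order, the cost of a large system comes from its weakly identified locations, and the critical numbers of these are $n^2$ and $n^3$.

The lower bound matches the upper bound in its exponents only. Since $\kappa_0$ depends on $\epsilon$, the exact order of the risk at a fixed $\kappa$ remains open for $q\gg n^2$. Theorem 3(ii) shows that a polynomial barrier persists for nonnegative weights, but we do not know its exact position. The weight matrices in Theorem 3 have unbounded absolute row sums. If $W$ and $S^{-1}$ have bounded absolute row sums, the first stage is approximately sparse and our lower bound does not apply. Finally, C2 excludes strong common factors.

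## Appendix: Proofs

We prove Theorems 1 to 3 first, and then three lemmas on which they rely. Lemma 1 bounds sample moments, Lemma 2 analyses Steps 1 to 3, and Lemma 3 constructs the models for the lower bound. In the upper bounds, $C,c>0$ depend only on $M,\kappa,a$ and may change between occurrences. Throughout, $n$ is sufficiently large. Write $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, $X=X_i$ and $\Pi=\Pi_i$.

**Proof of Theorem 1.** Let $\delta_n=n^{-1/2}+q^{1/2}n^{-3/2}$, so $\delta_n\to0$. Steps 1 to 4 use $(6a+5)m+O(K^2)$ time points. Hence $n'\ge n/3$.

Let $\tilde\Pi$ be as in Lemma 2. Uniformly over unit vectors $\alpha\in\mathbb R^3$,
$$
\kappa^2/M\le\alpha^\top X^\top\Sigma_0^{-1}X\alpha=(\Pi\alpha)^\top X\alpha\le\|N^{-1/2}\tilde\Pi\|\,|N^{1/2}X\alpha|+o_p(1).
$$
Thus $\|(X^\top NX)^{-1}\|=O_p(1)$.

Step 4 gives $Z=\gamma N\hat X_i$. Apply Lemma 1 to the eigenvectors of $N$ and to the columns of $NX$. Since $\mathrm{tr}\,N^2\le\mathrm{tr}\,N=O_p(1+q/n)$,
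$$
\|N(\hat X_i-X)\|_F^2=O_p(n^{-1}+qn^{-2}),\qquad Z^\top X=\gamma X^\top NX+O_p(n^{-1/2}).
$$
Therefore $\|Z\|=O_p(\sqrt n\,\delta_n)$ and $\|(Z^\top X)^{-1}\|=O_p(1)$.

The statistics (5) are unchanged if $Z$ is replaced by $\bar Z=Z(Z^\top\Sigma_0Z)^{-1/2}$, and $\|\bar Z\|\le\sqrt M$. The matrix $H=\bar Z^\top X$ satisfies $\|H^{-1}\|=O_p(\sqrt n\,\delta_n)$. On the last block, Lemma 1 gives
$$
\bar Z^\top\hat X_i=H+O_p(n^{-1/2})=\{I+O_p(\delta_n)\}H,\qquad \bar Z^\top\hat\Sigma_0\bar Z=I+o_p(1),
$$
and
$$
\zeta:=\sqrt{n'}\,\bar Z^\top(\hat Y_i-\hat X_i\theta_i)=\frac1{\sqrt{n'}}\sum_t\bar Z^\top y_{t-1}\varepsilon_{i,t}=O_p(1).
$$
Consequently $\sqrt{n'}(\hat\theta_i-\theta_i)=H^{-1}\{\zeta+o_p(1)\}$, which proves (i).

Consistency of $\hat\theta_i$ gives $\hat\sigma_i^2/\sigma_i^2\to1$ in probability. So $n'\hat V_i=\sigma_i^2H^{-1}\{I+o_p(1)\}H^{-\top}$. The statistic in (ii) therefore equals $u^\top\zeta/\sigma_i+o_p(1)$, where $u=H^{-\top}\alpha/|H^{-\top}\alpha|$.

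Both $u$ and $\bar Z$ are determined before the last block, so $u^\top\zeta/\sigma_i$ is a sum of martingale differences. Their conditional variances sum to $u^\top\bar Z^\top\hat\Sigma_0\bar Zu=1+o_p(1)$. By Lemma 1 their conditional fourth moments sum to $O_p(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives (ii). $\square$

**Proof of Theorem 2.** Here $n'/n\to1$. Let $Z_k$ be the iterates of Step 4, and put $E_k=\Sigma_0^{1/2}(\Pi-Z_k)$ and $\Psi=\Sigma_0^{1/2}N\Sigma_0^{1/2}$. The eigenvalues of $\gamma\Psi$ lie in $[0,1/2]$, and
$$
E_k=(I-\gamma\Psi)E_{k-1}-\gamma\Sigma_0^{1/2}N\Xi_k,\qquad \Xi_k=(\hat X_i-X)-(\hat\Sigma_0-\Sigma_0)Z_{k-1}.
$$
Put $\nu_n=(\mathrm{tr}\,N/m)^{1/2}$. Since $T=o(n^{1/4})$, Lemma 2 gives $T^2\nu_n^2=O_p(T^2/m+T^2q/m^2)=o_p(1)$.

Condition on the data up to the end of Step 3, and restrict expectations to the good events defined in the proof of Lemma 2. Let $x_k$ be the conditional $L_2$ norm of $\|E_k\|_F$. By Lemma 1, that of $\|N\Xi_k\|_F$ is at most $C\nu_n(1+x_{k-1})$. Hence $1+x_k\le(1+C\nu_n)(1+x_{k-1})$, and $\max_{k\le T}x_k\le C$ when $T\nu_n\le1$. Summing the noise terms gives
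$$
\|E_T-(I-\gamma\Psi)^{T}\Sigma_0^{1/2}\Pi\|_F=O_p(T\nu_n)=o_p(1).
$$
Also,
$$
\|(I-\gamma\Psi)^{T}\Sigma_0^{1/2}N^{1/2}\|^2\le\max_{0\le x\le M}x(1-\gamma x)^{2T}\le(\gamma T)^{-1}.
$$
By Lemma 2, $\Pi=N^{1/2}(N^{-1/2}\tilde\Pi)+o_p(1)$ with $\|N^{-1/2}\tilde\Pi\|=O_p(1)$. We conclude that $\|Z_T-\Pi\|=o_p(1)$.

The eigenvalues of $\Pi^\top X=X^\top\Sigma_0^{-1}X$ lie in $[c,C]$. Applying Lemma 1 on the last block gives
$$
\sqrt n(\hat\theta_i-\theta_i)=(X^\top\Sigma_0^{-1}X)^{-1}\frac1{\sqrt{n'}}\sum_t\Pi^\top y_{t-1}\varepsilon_{i,t}+o_p(1).
$$
The martingale argument of Theorem 1 and the Cramér-Wold device finish the proof. $\square$

**Proof of Theorem 3.** Write $\bar n=n+1$. We use the second moment method for mixtures (Ingster and Suslina, 2003), applied conditionally on part of the data.

*Layered systems.* Take $d$ locations called sources, further locations called relays, and the target $i$.

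- The sources have zero weights and zero coefficients.
- The relays form layers. The first layer puts weights only on the sources, and only its coefficients $\lambda_{2j}$ may be nonzero.
- Each later layer puts weights only on the preceding layer, and only its coefficients $\lambda_{0j}$ may be nonzero.
- The vector $w_i$ is a unit vector supported on the last layer, and $\theta_i=(\delta,0,0)^\top$.

All coefficients are at most $1/2$ in modulus, and each of these blocks of $W$ has norm at most one. The blocks use disjoint rows and disjoint columns, so $\|W\|\le1$.

Since $A=B+D(\lambda_0)WA$, only the source columns of $A$ are nonzero. In those columns the source rows vanish and the relay rows form a matrix $\Gamma/2$. Row $i$ is $\delta\mu^\top/2$, where $\mu=\Gamma^\top w_i$. In particular $A^2=0$. We always have $\|\Gamma\|^2\le4/3$ and $|\mu|\le1/2$.

Let $f_t,f_t'\in\mathbb R^d$, the relay noises $\eta_t$ and the scalars $\eta_t'$ be independent standard normal. For $\upsilon^2\in[3/4,1]$ set
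$$
y_t^{\rm source}=f_t+f_t',\qquad y_t^{\rm relay}=\Gamma f_{t-1}+\eta_t,\qquad y_{i,t}=\delta\mu^\top f'_{t-1}+\upsilon\eta_t'. \tag{6}
$$
The three parts of $y_t-Ay_{t-1}$ are
$$
f_t+f_t',\qquad \tfrac12\Gamma(f_{t-1}-f'_{t-1})+\eta_t,\qquad -\tfrac\delta2\mu^\top(f_{t-1}-f'_{t-1})+\upsilon\eta'_t .
$$
Because $f_t+f_t'$ and $f_t-f_t'$ are independent, the vectors $y_t-Ay_{t-1}$ are i.i.d. Gaussian. Their covariance has eigenvalues in $[3/4,2]$. So (6) solves (1) with $\varepsilon_t=S(y_t-Ay_{t-1})$.

The singular values of $S$ lie in $[1/2,3/2]$, and $\|A\|\le1$. The eigenvalues of $\mathrm{Var}(\varepsilon_t)$ lie in $[3/16,9/2]$ and those of $\Sigma_0$ in $[3/4,7/3]$. Thus C1 and C2 hold for $M\ge12$. The columns of $\Pi$ have disjoint supports, so
$$
s_{\min}(X_i)\ge3|\mu|/8. \tag{7}
$$

The layered system will use at most $q-1$ locations. Arrange the others in an independent directed cycle with unit weights, $\theta_j=(0,0,1/2)^\top$ and standard normal errors. On the cycle C1 and C2 hold and $s_{\min}(X_j)=2/3$. If fewer than three locations remain, or if $q=p$, let them be white noise instead. For $\kappa\le2/3$, condition C3 then holds whenever $s_{\min}(X_i)\ge\kappa$.

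*The term $n^{-1/2}$.* Take one source and one relay, with unit weights, $\Gamma=\mu=1/2$ and $\upsilon=1$. The Kullback-Leibler divergence between $\delta=0$ and $\delta=\bar n^{-1/2}$ is at most $1/8$, even if $f_t$ and $f_t'$ are observed. By Pinsker's inequality the total variation distance is at most $1/4$. Any estimator therefore errs by at least $\bar n^{-1/2}/2$ with probability at least $3/8$ under one of the two models.

*The main term.* Draw the relay coefficients as in Lemma 3, which also defines $\xi$, $\beta$, $\bar\mu$ and $\mathcal D$. Let $\mathcal D'=\{f'_{t-1},y_{i,t}\}_{t=0}^n$. Let $\mathrm P_\delta$ be the law of $(\mathcal D,\mathcal D')$ under (6) with $\upsilon^2=1-\delta^2\beta^2$, averaged over the relay coefficients. The sample is a function of $(\mathcal D,\mathcal D')$ and of independent variables with a fixed law. We compare $\mathrm P_0$ with $\mathrm P_\delta$, where
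$$
\delta=c_1\min\{1,\sqrt d/\bar n\},\qquad c_1=10^{-3}.
$$
The law of $\mathcal D$ is the same under both. Under $\mathrm P_0$, $\mathcal D'$ is standard normal and independent of $\mathcal D$. We modify $\mathrm P_\delta$ twice.

First, replace $\mu$ by $\bar\mu=\beta d^{-1/2}\xi$ in the last equation of (6). The Kullback-Leibler cost is at most $\bar n\delta^2\,\mathrm E|\mu-\bar\mu|^2/(2\upsilon^2)\le\delta^2$, so the total variation cost is at most $c_1$. Now $\mathcal D'$ is independent of $\mathcal D$ given $\xi$.

Second, let $\pi$ be the density of $\xi$ given $\mathcal D$, relative to the uniform law. Lemma 3 gives $\mathrm E\log\pi(\xi)\le\bar n$. The negative part of $\log\pi(\xi)$ has mean at most one, since $x\log(1/x)\le1$. By Markov's inequality, $\mathrm P\{\pi(\xi)>e^{\bar n/c_1}\}\le2c_1$. Remove the posterior mass of this set and spread it uniformly. This gives a density $\tilde\pi\le e^{2\bar n/c_1}$, at a total variation cost of at most $2c_1$.

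Fix $\mathcal D$, and let $\xi,\xi'$ be independent with density $\tilde\pi$. Given $\xi$, each pair $(f'_{t-1},y_{i,t})$ is Gaussian with standard normal marginals and cross-covariance $\delta\bar\mu$. By Mehler's formula, the likelihood ratios of two such laws with cross-covariances $r,r'$ have inner product $(1-r^\top r')^{-1}$ under the standard normal law. The chi-square divergence of the modified conditional law of $\mathcal D'$ from its null law is therefore
$$
\chi^2=\mathrm E(1-x)^{-\bar n}-1,\qquad x=\delta^2\beta^2\,\xi^\top\xi'/d .
$$
Here $|x|\le1/2$. Also $\mathrm Ex\ge0$, so $\mathrm Ee^{2\bar nx}\ge1$. It follows that
$$
\chi^2\le\mathrm E|e^{2\bar nx}-1|\le(\mathrm Ee^{4\bar nx}-1)^{1/2}.
$$

We use the hypercontractive inequality of Bonami (1970). For a real function $g$ on $\{-1,1\}^d$ with Fourier-Walsh coefficients $\hat g(\mathcal S)$, and $0\le\varrho\le1$, it states that
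$$
\sum_{\mathcal S}\varrho^{|\mathcal S|}\hat g(\mathcal S)^2\le\|g\|_{L_{1+\varrho}}^2
$$
under the uniform law. Put $z=4\bar n\delta^2\beta^2/d\le\bar n\delta^2/d$ and $\varrho=\tanh z$, and take $g=\tilde\pi$. Then
$$
\mathrm Ee^{z\xi^\top\xi'}=(\cosh z)^d\sum_{\mathcal S}\varrho^{|\mathcal S|}\hat g(\mathcal S)^2\le e^{dz^2/2}(\max\tilde\pi)^{2\varrho}\le\exp(dz^2/2+4z\bar n/c_1)\le e^{5c_1},
$$
because $dz^2\le c_1^4$ and $z\bar n\le c_1^2$. The total variation distance between $\mathrm P_0$ and $\mathrm P_\delta$ is thus at most $3c_1+\frac12(e^{5c_1}-1)^{1/4}<1/4$.

Under one of the two mixtures, any estimator errs by at least $\delta/2$ with probability at least $3/8$. By Lemma 3, $|\mu|\ge\beta_0/2$ outside an event of prior probability at most $4/(\beta_0^2\bar n)$. Take $\kappa_0=3\beta_0/16$. By (7), the error probability is at least $1/3$ for some model in $\mathcal P(W,q,M,\kappa)$.

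For (i), choose $L$ with $1/(2L+2)\le\epsilon$. Let $b\ge2$ be the largest power of two with $(L+2)\bar nb^{L+1}\le q$. Then $\sqrt d=b^{L/2}\ge c_L(q/n)^{1/2-\epsilon}$ for some $c_L>0$. For (ii), take the largest $d\ge1$ with $5\bar nd^3\le q$. If no such $b$ or $d$ exists, $q/n$ is bounded and the term $n^{-1/2}$ already gives the claim. $\square$

**Lemma 1.** *Let C1 and C2 hold and $p\le n^a$. Let $\mathcal I$ be a block starting after time $s+K$, let $u,v$ be $\mathcal F_s$-measurable unit vectors, and fix $\nu\ge2$. On the event $|y_s|\le n^{a+1}$, for $k=0,1$ and $t\in\mathcal I$,*
$$
\mathrm E\big(|u^\top(\hat\Sigma_k-\Sigma_k)v|^\nu\mid\mathcal F_s\big)\le C_\nu|\mathcal I|^{-\nu/2},\qquad \mathrm E\big(|u^\top y_{t-1}|^\nu\mid\mathcal F_s\big)\le C_\nu .
$$

**Proof.** We first treat fixed $u,v$ without conditioning, by the coupling method of Wu (2005). In $u^\top y_t=\sum_{h\ge0}u^\top A^hS^{-1}\varepsilon_{t-h}$, the $h$-th term has $L_{2\nu}$ norm at most $C_\nu e^{-h/M}$. This gives the second bound.

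Put $z_t=u^\top y_{t-1+k}\,y_{t-1}^\top v$. Replacing $\varepsilon_{t-h}$ by an independent copy changes $z_t$ by at most $C_\nu e^{-h/M}$ in $L_\nu$. The same bound therefore holds for $\mathrm E(z_t|\mathcal F_{t-h})-\mathrm E(z_t|\mathcal F_{t-h-1})$. For each $h$ these variables are martingale differences in $t$, and their sum over $h$ is $z_t-\mathrm Ez_t$. Burkholder's and Minkowski's inequalities give the first bound.

Now define $y_t^*$ by replacing all innovations up to time $s$ with independent copies. This stationary process is independent of $\mathcal F_s$, so both bounds hold for it conditionally. For $t\ge s+K$ we have $y_t-y_t^*=A^{t-s}(y_s-y_s^*)$. In any unit direction, this difference has conditional $L_{2\nu}$ norm at most $Me^{-K/M}(n^{a+1}+C_\nu)=O(1/n)$. The bounds transfer to $y_t$. $\square$

**Lemma 2.** *Let C1–C3 hold, $p\le n^a$ and $m\ge n^{3/4}$. The matrix $N$ of Step 3 satisfies $0\prec N\preceq I$ and $\mathrm{tr}\,N=O_p(1+q/m)$. Moreover, there is a random matrix $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|=o_p(1)$ and $\|N^{-1/2}\tilde\Pi\|=O_p(1)$.*

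**Proof.** Let $\mathcal G_s$ be the good event that $|y_t|\le n^{a+1}$ for $0\le t\le s$, and that every Step 1 completed by time $s$ satisfies
$$
\max_j\big\{\|P_j(\hat X_j-X_j)\|+|P_j(\hat Y_j-\hat X_j\theta_j)|\big\}\le m^{-1/4}. \tag{8}
$$
Each $P_j$ has rank at most four. Markov's inequality and Lemma 1 with $\nu=6a$ give
$$
\mathrm P(\mathcal G_n^c)\le Cpn^{-2a-1}+Cpm^{-3a/2}\to0 .
$$
Below, a quantity computed at time $s$ is multiplied by the indicator of $\mathcal G_s$ before its expectation is taken. These events decrease in $s$, and Lemma 1 applies on each of them. Successive conditional bounds can therefore be chained.

*(a) Step 1.* With $F$ the matrix at the start of a round, define
$$
J^*=\{j:\ s_{\min}(X_j)<\kappa\ \text{ or }\ |(A-F)^\top w_j|>\tau/(2M)\}.
$$
This set is determined before the round begins. Let $j\notin J^*$, let $\alpha$ be a unit vector, and put $z=\Pi_j\alpha$. Then $|z|\ge\kappa/M$ and $|(I-P_j)z|\le\tau/(2M)$. Hence
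$$
|z|^2/M\le z^\top\Sigma_0z\le|z|\,|P_jX_j\alpha|+\tau|z|/2 .
$$
So $s_{\min}(P_jX_j)\ge3\tau/2$, and (8) gives $J\subset J^*$.

For the analysis only, set $\tilde\theta_j=\theta_j$ for $j\in J$. For every $j$,
$$
|\tilde\theta_j-\theta_j|\le\tau^{-1}|P_j(\hat Y_j-\hat X_j\theta_j)|.
$$
This is at most $Cm^{-1/4}$, and its mean square given the start of the round is at most $C/m$.

Form $\tilde S$, $\tilde B$ and $\tilde A=\tilde S^{-1}\tilde B$ from the $\tilde\theta_j$. The inverse exists, and $\|\tilde S^{-1}-S^{-1}\|\le Cm^{-1/4}$. Also $\tilde A-A=\tilde S^{-1}\Delta$, where
$$
\Delta=D(\tilde\lambda_0-\lambda_0)WA+D(\tilde\lambda_1-\lambda_1)+D(\tilde\lambda_2-\lambda_2)W .
$$
For any vector $v$ we have $|\Delta^\top v|^2\le C\sum_jv_j^2|\tilde\theta_j-\theta_j|^2$. Therefore $\|\tilde A-A\|\le Cm^{-1/4}$, and for $|u|\le1$,
$$
|(\tilde A-A)^\top u|\le|\Delta^\top S^{-\top}u|+Cm^{-1/2}.
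$$
When $u$ is fixed, $S^{-\top}u$ is nonrandom. So $b_j=|(\tilde A-A)^\top e_j|^2+|(\tilde A-A)^\top w_j|^2$ satisfies
$$
b_j\le Cm^{-1/2},\qquad \mathrm E(b_j\mid\text{start of the round})\le C/m. \tag{9}
$$

*(b) Step 2.* The matrix $\tilde A$ solves (4). So does every iterate $F$, and the first iterate is $(I-U)\tilde A$. Since $\tilde S$ is invertible, $U$ has rank $|J|$. Put
$$
R=\tilde A-F,\qquad G=R\Sigma_0,\qquad \Phi(F)=\|R\Sigma_0^{1/2}\|_F^2 .
$$
Then $UG=G$, and initially $\Phi\le C|J|$.

Let $\rho_j^\top$ now be the $j$-th row of $\tilde SR$. By (4), $\rho_j=0$ for $j\notin J$. For $j\in J$, the algebra leading to (3) applies with $\tilde A$ in place of $A$. It gives $P_j\rho_j=\rho_j$ and $|\rho_j|\le C\|G\|_{(j)}$. Hence
$$
Q:=\langle G,\mathcal T(G)\rangle=\sum_{j\in J}\|G\|_{(j)}^2\ge c\|\tilde SR\|_F^2\ge c\,\Phi(F).
$$
The map $\mathcal T$ is self-adjoint and nonnegative for the Frobenius inner product. Its norm is at most $1+\|W\|^2\le2$, so $\|\mathcal T(G)\|_F^2\le2Q$. A step without noise therefore contracts:
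$$
\Phi\big(F+\gamma U\mathcal T(G)\big)\le\Phi(F)-2\gamma Q+2M\gamma^2Q=\Phi(F)-\gamma Q\le(1-c)\Phi(F).
$$

The actual step uses $\hat G=G+\Xi$, where
$$
\Xi=(A-\tilde A)\Sigma_0+(\hat\Sigma_1-\Sigma_1)-F(\hat\Sigma_0-\Sigma_0).
$$
With $\omega_j$ evaluated at the current $F$, Lemma 1 gives
$$
\mathrm E\big(\|\Xi\|_{(j)}^2\mid\text{past}\big)\le C(b_j+\omega_j/|\mathcal I|),\qquad\text{and}\qquad \sum_{j\in J}\omega_j\le C\{|J|+\Phi(F)\}. \tag{10}
$$
Also $\|\mathcal T(\Xi)\|_F^2\le2\sum_{j\in J}\|\Xi\|_{(j)}^2$.

Let $\Phi_k$ be the value of $\Phi$ after $k$ updates. Use $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ with a small constant $\epsilon$. The term $C\Phi/m_k$ arising from (10) is absorbed because $m_k\ge m/K^2\to\infty$. Conditionally on the data through Step 1, we obtain
$$
\mathrm E\Phi_k\le(1-c)\,\mathrm E\Phi_{k-1}+C\Big(|J|/m_k+\sum_{j\in J}b_j\Big).
$$
Now $(1-c)^K\le1/m$ and $\sum_k(1-c)^{K-k}/m_k\le C/m$. Together with (9) and $J\subset J^*$, this yields
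$$
\mathrm E\Big(\Phi_K+\sum_{j\in J}b_j\ \Big|\ \text{start of the round}\Big)\le C|J^*|/m. \tag{11}
$$

*(c) Successive rounds.* At the end of a round, $|(A-F)^\top w_j|>\tau/(2M)$ implies $|R^\top w_j|>\tau/(4M)$. Also $\sum_j|R^\top w_j|^2\le M\Phi_K$. So the next set $J^*$ has at most $q+C\Phi_K$ elements. By (11), the mean $x_r$ of $|J^*|$ in round $r$ satisfies
$$
x_1\le n^a,\qquad x_{r+1}\le q+Cx_r/m\le q+n^{-1/2}x_r .
$$
Thus $x_{2a+1}\le2q+1$. From now on all quantities refer to the end of the last round.

*(d) Step 3.* Clearly $0\prec N\preceq I$ and $\mathrm{tr}\,N\le\mathrm{tr}\,\Lambda\le5+4\sum_{j\in J}r_j^2$. Since $Q\le2M\Phi_K$, (10) and (11) give $\mathrm E\sum_{j\in J}r_j^2\le C(q+1)/m$. This proves the trace bound.

Put $v=S^{-\top}w_i$, $\tilde v=\tilde S^{-\top}w_i$ and
$$
\Theta=\sum_{j\in J}\tilde v_j^2|\rho_j|^2/r_j^2 .
$$
We have $|\rho_j|^2\le C(r_j^2+\|\Xi\|_{(j)}^2)$ and $r_j^2\ge\omega_j/m\ge1/m$. By (10),
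$$
\mathrm E(\Theta\mid\text{past})\le C\sum_j\tilde v_j^2(1+mb_j)\le C+Cm\sum_jv_j^2b_j .
$$
The last inequality uses $|\tilde v-v|^2\le Cm^{-1/2}$ and $b_j\le Cm^{-1/2}$. Since $v$ is nonrandom, (9) gives $\Theta=O_p(1)$.

Let $z=\tilde A^\top w_i$ and $\tilde\Pi=(z,e_i,w_i)$. Then $\|\tilde\Pi-\Pi\|\le Cm^{-1/4}$. We have $z=F^\top w_i+\sum_{j\in J}\tilde v_j\rho_j$, and $F^\top w_i$ lies in the range of $P_i$. So for every $x\in\mathbb R^p$,
$$
|x^\top z|\le|z|\,|P_ix|+\sum_{j\in J}|\tilde v_j|\,|\rho_j|\,|P_j(I-P_i)x|\le(|z|^2+\Theta)^{1/2}(x^\top\Lambda x)^{1/2}.
$$
Taking $x=\Lambda^{-1}z$ gives $z^\top\Lambda^{-1}z\le|z|^2+\Theta=O_p(1)$. The vectors $e_i$ and $w_i$ lie in the range of $P_i$, so in the same way $e_i^\top\Lambda^{-1}e_i\le1$ and $w_i^\top\Lambda^{-1}w_i\le1$. As $N^{-1}=I+\Lambda^{-1}$, the lemma follows. $\square$

**Lemma 3.** *Consider either of the following cases.*

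*(i) $L\ge1$ is an integer, $b\ge2$ is a power of two, $d=b^L$, $p_0=(L+2)\bar nb^{L+1}$ and $\beta_0=2^{-L}/(6L)$.*

*(ii) $d\ge1$, $p_0=5\bar nd^3$ and $\beta_0=1/2$.*

*There is a layered system with $d$ sources, fewer than $p_0$ locations, fixed weights and random relay coefficients, such that $\|\Gamma\|^2\le4/3$ and $|\mu|\le1/2$. The weights are nonnegative in case (ii). Moreover, there are a constant $\beta\in[\beta_0,1/2]$ and a uniform random vector $\xi\in\{-1,1\}^d$ such that*
$$
\mathrm E|\mu-\bar\mu|^2\le1/\bar n,\qquad \mathrm I(\xi;\mathcal D)\le\bar n .
$$
*Here $\bar\mu=\beta d^{-1/2}\xi$, $\mathcal D=\{f_{t-1},\ \Gamma f_{t-1}+\eta_t\}_{t=0}^n$, and $\mathrm I$ is mutual information.*

**Proof.** *Case (i).* Each source sends many weak signals along random routes, and its sign $\xi_g$ is attached only at their destinations. The target adds over all destinations, so it receives the signs coherently. An observer cannot locate the destinations. The routes form a butterfly network, and their digits are encoded by Hadamard sign patterns, as in Bernstein and Vazirani (1997).

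*Weights.* Let $\varphi_1,\dots,\varphi_b$ be an orthonormal basis of $\mathbb R^b$ with entries $\pm b^{-1/2}$. Index the sources by $\mathcal V=\{1,\dots,b\}^L$. The relays form $\bar n$ copies of a network with layers $0,\dots,L$. Each layer has one cell of $b$ locations for every $x\in\mathcal V$. The vectors $\psi(x;k)=e_x\otimes\varphi_k$ form an orthonormal basis of a layer.

In each copy, the block of $W$ from the sources to layer 0 maps $e_g$ to $\bar n^{-1/2}\psi(g;1)$. The block from one layer to the next is the orthogonal matrix $O$ given by
$$
O\,\psi(x_1,\dots,x_L;k)=\psi(x_2,\dots,x_L,k;x_1).
$$
On the last layer of each copy, $w_i$ equals $(\bar nd)^{-1/2}\sum_x\psi(x;1)$. Taken over all copies, each block has norm one. The number of locations is $d+\bar n(L+1)db+1<p_0$.

*Coefficients.* The route from $g\in\mathcal V$ to $h\in\mathcal V$ visits the cell $x^{(\ell)}=(g_{\ell+1},\dots,g_L,h_1,\dots,h_\ell)$ of layer $\ell$. A routing gives each source at most one route, with no cell used twice. For each copy, draw a routing with probability proportional to $(2Ld)^{-k}$, where $k$ is its number of routes. The routings are independent of each other and of $\xi$.

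Give unused cells zero coefficients. Along a route from $g$ to $h$, choose coefficients $\pm1/2$ so that column $g$ of $\Gamma$ equals
$$
\bar n^{-1/2}2^{-\ell}\psi(x^{(\ell)};h_{\ell+1})\ \text{ on layer }\ell<L,\qquad \bar n^{-1/2}2^{-L}\xi_g\psi(h;1)\ \text{ on layer }L. \tag{12}
$$
This is possible because $O\psi(x^{(\ell)};h_{\ell+1})=\psi(x^{(\ell+1)};g_{\ell+1})$, because coordinatewise sign changes turn any $\varphi_k$ into any $\pm\varphi_{k'}$, and because different routes use different cells. The columns of $\Gamma$ have disjoint supports, so $\|\Gamma\|^2\le\sum_\ell4^{-\ell}\le4/3$.

*The vector $\mu$.* Fix a copy and a source $g$, and condition on the routes of all other sources. Let $\phi$ be the fraction of the $d$ routes from $g$ that are unblocked. Each of them is chosen with probability $1/\{d(2L+\phi)\}\le1/(2Ld)$. No route is chosen with probability at least $2/3$.

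Every cell lies on exactly $d$ of the $d^2$ possible routes. Unconditionally, it is therefore used with probability at most $1/(2L)$. A route from $g$ can be blocked only in layers $1,\dots,L$, so $\mathrm E\phi\ge1/2$. Source $g$ thus has a route with probability
$$
\vartheta=\mathrm E\frac{\phi}{2L+\phi}\ge\frac1{6L}.
$$
Relabelling the symbols in any digit of the sources preserves collisions, so $\vartheta$ does not depend on $g$. By (12), $\mu_g=2^{-L}d^{-1/2}\xi_g\hat\vartheta_g$, where $\hat\vartheta_g$ is the fraction of copies in which $g$ has a route. The claims about $\mu$ follow with $\beta=2^{-L}\vartheta$.

*Information.* Let $f=\{f_{t-1}\}_{t=0}^n$, and let $\mathcal Y$ be the relay observations of one copy. Let $\mathcal R_{-g}$ be the routes of the sources other than $g$ in that copy. The copies are independent given $(\xi,f)$, and $\xi_g$ is independent of $(f,\xi_{-g},\mathcal R_{-g})$. The chain rule gives
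$$
\mathrm I(\xi;\mathcal D)\le\bar n\,\mathrm I(\xi;\mathcal Y\mid f)\le\bar n\sum_g\mathrm I(\xi_g;\mathcal Y\mid f,\xi_{-g},\mathcal R_{-g}). \tag{13}
$$

In the $g$-th term, subtract from $\mathcal Y$ the known contributions of the other sources. Given $\xi_g=\pm1$, the likelihood ratio of the remainder with respect to pure noise is
$$
\mathcal L_\pm=\pi_\emptyset+\sum_h\pi_h\mathcal L_{h,\pm},\qquad \pi_\emptyset\ge\tfrac12,\quad \pi_h\le\tfrac1{2d}.
$$
Here $\pi_\emptyset$ and $\pi_h$ are the conditional probabilities of no route and of destination $h$. The term $\mathcal L_{h,\pm}$ is the Gaussian likelihood ratio for the signal determined by (12).

Let $\mathrm E_0$ be expectation under pure noise. Then $\mathrm E_0(\mathcal L_{h,s}\mathcal L_{h',s'})$ is the exponential of the inner product of the two signals. For $h\ne h'$ the last cells differ, so this inner product does not depend on the signs $s,s'$. All cross terms in $\mathrm E_0(\mathcal L_+-\mathcal L_-)^2$ therefore cancel. Each signal has squared norm at most $4z_g/3$, where $z_g=\bar n^{-1}\sum_tf_{g,t-1}^2$. Hence
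$$
\mathrm E_0(\mathcal L_+-\mathcal L_-)^2=\sum_h\pi_h^2\,\mathrm E_0(\mathcal L_{h,+}-\mathcal L_{h,-})^2\le\frac{e^{4z_g/3}}{2d}.
$$
Kullback-Leibler divergence is bounded by chi-square divergence, and $\mathcal L_++\mathcal L_-\ge1$. So the conditional information is at most
$$
\mathrm E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{2(\mathcal L_++\mathcal L_-)}\le\frac{e^{4z_g/3}}{4d}.
$$
Finally, $\mathrm Ee^{4z_g/3}=\{1-8/(3\bar n)\}^{-\bar n/2}\to e^{4/3}<4$. Each term of the sum in (13) is thus at most $1/d$, as required.

*Case (ii).* Use $k=2\bar nd^2$ copies, each with its own independent uniform sign $\iota$. A copy has $d$ relays in its first layer. The $g$-th puts weight $k^{-1/2}$ on source $g$ and has $\lambda_{2j}=\iota\xi_g/2$. The copy has one relay in its second layer, which puts weight $d^{-1/2}$ on each of these and has $\lambda_{0j}=\iota/2$. The target puts weight $k^{-1/2}$ on every second-layer relay. There are $d+k(d+1)+1<p_0$ locations, and
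$$
\Gamma^\top\Gamma=I+\xi\xi^\top/(4d),\qquad \mu=\bar\mu=\xi/(2\sqrt d).
$$

We bound $\mathrm I(\xi;\mathcal D)$ by the mean Kullback-Leibler divergence from pure noise of the relay data given $(\xi,f)$. The second layers contribute $\bar n/8$. Each first layer is an equal mixture of $N(v,I)$ and $N(-v,I)$, where $|v|^2=k^{-1}\sum_t|f_{t-1}|^2$. Its divergence is at most $\log\cosh|v|^2\le|v|^4/2$, which has mean at most $(\bar nd/k)^2$. The total is at most $\bar n/8+\bar n/2\le\bar n$. $\square$
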